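\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\lst}{\le_{\mathrm{st}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{A Pollaczek--Khinchine Bound for Independent Flows with Stochastic Arrival Curves:\\ The Sink Tree Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent stationary flows merge in a sink tree of constant capacity nodes. Each flow is known only through a stochastic arrival curve with a constant rate and an arbitrary bounding function. The rates add up to less than the capacity at every node, and packet lengths are bounded on store-and-forward links. How much is independence worth in such a network, and what does packetization cost? We prove that the backlog of every node is stochastically dominated by an explicit sum of Pollaczek--Khinchine type. A geometric number of flows is sampled, and only their bursts and the packetizers on their paths are charged. Without upstream packetizers and for convex bounding functions, the bound is attained in the limit of many flows. The charge of one maximum packet per packetizer cannot be lowered in general. It vanishes for periodic flows with a common packet length, which proves the negligible jitter conjecture for sink trees, in the stochastic order of backlogs. End-to-end service curves and per-packet delay bounds follow.
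\end{abstract}

\section{Introduction}\label{sec-1}

Stochastic network calculus (SNC) derives performance guarantees from partial descriptions of traffic \cite{Jiang06}\cite{JiangLiu}. A basic description is the virtual backlog centric (v.b.c.) stochastic arrival curve \cite{Yin02}. It consists of a rate, together with a bound on the tail of the backlog that the flow would build alone in a queue of that rate. No Markov structure or moment generating function is required. When flows described in this way are independent, the established rule is to convolve their bounding functions \cite{JiangLiu}. This rule charges a full burst to every flow, so the resulting bound grows linearly with the number of flows.

Jiang \cite{Jiang13} examined how independence can be used at one constant capacity node when packetization is taken into account. That paper obtains convolution bounds, obtains a sharper exponential bound under the additional assumption of independent increments, and leaves the network case open. Three questions arise. Can arrival curves alone deliver the multiplexing gain that queueing theory finds for Poisson traffic? Does this gain survive inside a network, where the flows have shared queues and are no longer independent? What must be paid for the packetizers along the way?

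We answer these questions for independent \emph{stationary} flows in \emph{sink trees}, that is, networks in which flows merge and never split.

(i) The main result, Theorem~\ref{th-main}, bounds the backlog distribution at any node. The bounding functions are arbitrary, and packets may have variable lengths, up to a maximum on each upstream store-and-forward link. The bound does not depend on the upstream capacities or schedulers. It implies a Pollaczek--Khinchine bound that does not grow with the number of flows, and that involves the tree only through the lengths of its paths.

(ii) Theorem~\ref{th-tight} shows that, for convex bounding functions and no upstream packetizers, the latter bound is the exact worst case over the number of flows. It also shows that the coefficient of the packetization term is optimal.

(iii) Theorem~\ref{th-nj} removes the packetization term when all packets have the same length and the flows obey a sliding window constraint. In particular, with periodic flows every node of the tree is dominated by an $M/D/1$ queue, whatever the link speeds. This is the sink tree case of the negligible jitter conjecture \cite{Brichet97}\cite{Bonald01}.

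(iv) Theorem~\ref{th-e2e} gives an end-to-end stochastic service curve and per-packet delay bounds, with one independent term per node.

Sections~\ref{sec-2} and \ref{sec-3} contain the model and the background, and Sec.~\ref{sec-4} explains the obstacles. Backlog is treated in Sec.~\ref{sec-5} and delay in Sec.~\ref{sec-6}. Examples, related work and conclusions follow in Secs.~\ref{sec-7}--\ref{sec-9}.

\section{The System Model and Notation}\label{sec-2}

Time is continuous and ranges over $\mathbb{R}$. The nodes form a finite tree directed towards a root $o$. Node $k$ is work-conserving, with capacity $C_k$ and an unlimited buffer. Each of the flows $1,\dots,n$ enters at some node, follows the tree, and leaves after the root. The part of the tree that ends at any given node is again such a network, so results about the root apply to every node.

Flow $i$ consists of packets and may also contain fluid. Its cumulative traffic $A_i(t)$ is non-decreasing and right-continuous, and its additive constant is immaterial. For any cumulative process we write $A(s,t)=A(t)-A(s)$. Flow $i$ has a rate parameter $r_i>0$, specified in Sec.~\ref{sec-3}, and $R_k$ is the sum of the $r_i$ over the flows that pass through $k$.

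The \emph{feeds} of node $k$ are the flows that enter the network at $k$ and the streams $O_j$ forwarded by its children $j$. Their sum is denoted by $X_k$. The cumulative number of bits transmitted by the node, and its backlog, are
\begin{align}
Y_k(t)&=\inf_{s\le t}\{X_k(s)+C_k(t-s)\},\label{eq-Y}\\
W_k(t)&=X_k(t)-Y_k(t)=\sup_{s\le t}\{X_k(s,t)-C_k(t-s)\}.\label{eq-W}
\end{align}
As stressed in \cite{Jiang13}, $Y_k$ is not the packet departure process. The transmitted part $\pi_k(t)$ of an unfinished packet is held in a packetizer, and the forwarded stream is $O_k=Y_k-\pi_k$. The following assumptions hold throughout.

\begin{itemize}
\item[(A1)] The flows, including their packet boundaries and any labels, are mutually independent. The law of each is invariant under all time shifts.
\item[(A2)] $R_k<C_k$ for every node $k$.
\item[(A3)] For $k\ne o$, the stream $O_k$ is non-decreasing and right-continuous, and $0\le\pi_k\le L_k$ for a constant $L_k$. The process $\pi_k$ is a measurable, time-invariant function of the flows through $k$.
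\end{itemize}

Ergodicity is not assumed. Assumption (A3) holds at a non-preemptive store-and-forward node whose packets have length at most $L_k$, under FIFO, static priority, or any other time-invariant rule that is reset when the node empties. A cut-through node has $L_k=0$. No bound on packet lengths is needed at cut-through nodes or at the root.

We write $C=C_o$, $R=R_o$, $\rho=R/C$ and $W=W_o(0)$. The sum of $L_k$ over the non-root nodes on the path of flow $i$ is denoted by $\ell_i$. Finally, $V\lst V'$ means that $P\{V>x\}\le P\{V'>x\}$ for all $x$.

\section{Stochastic Network Calculus Basics}\label{sec-3}

\subsection{Models}

The virtual backlog of flow $i$ is
\begin{equation}\label{eq-B}
B_i(t)=\sup_{s\le t}\{A_i(s,t)-r_i(t-s)\}.
\end{equation}

\begin{definition}\label{def-vbc}
Flow $i$ is a \emph{v.b.c.\ flow} with stochastic arrival curve $r_it$ and bounding function $\bar F_i=1-F_i$ if $P\{B_i(0)>x\}\le\bar F_i(x)$ for all $x\ge0$. Here $F_i$ is any distribution function on $[0,\infty)$.
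\end{definition}

\begin{definition}\label{def-reg}
Flow $i$ is a \emph{regulated flow} with parameters $(\sigma_i,r_i)$, $\sigma_i>0$, if $B_i(t)\le\sigma_i$ for all $t$. For such a flow, $F_i$ denotes the uniform distribution on $[0,\sigma_i]$.
\end{definition}

Every flow is declared to be of one of these two kinds, and the kinds may be mixed. For a regulated flow, $F_i$ need not bound the law of $B_i(0)$. By induction from the leaves, $X_k(s)-R_ks$ is bounded below on every half-line $s\le t$. Hence, by (A2), the infimum in (\ref{eq-Y}) is finite and every busy period has a beginning.

\begin{definition}
A system with input $A$ and output $A^*$ provides the \emph{stochastic service curve} $\beta$ with bounding function $\bar G$ if $P\{A\otimes\beta(t)-A^*(t)>x\}\le\bar G(x)$ for all $t$ and $x\ge0$, where $A\otimes\beta(t)=\inf_{s\le t}\{A(s)+\beta(t-s)\}$.
\end{definition}

\subsection{Related Results}

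Let $\xi_1,\dots,\xi_n$ be independent, with $\xi_i$ distributed according to $F_i$. The convolution rule \cite{Jiang06}\cite{JiangLiu} reads as follows.

\begin{proposition}\label{pr-conv}
At a single node fed by independent v.b.c.\ flows with $R\le C$, we have $W\lst\xi_1+\dots+\xi_n$.
\end{proposition}

Two classical facts will be needed for the comparison with queueing theory. The first is the Pollaczek--Khinchine formula \cite{Debicki15}, and the second is Khinchine's representation of unimodal laws \cite[Sec.~V.9]{Feller}.

\begin{proposition}\label{pr-pk}
Let $J$ be a non-decreasing L\'evy process with $Ee^{-\theta J(1)}=e^{-\varphi(\theta)}$ and $EJ(1)=R<C$. Then $\sup_{u\ge0}\{J(u)-Cu\}$ has Laplace transform $(C-R)\theta/(C\theta-\varphi(\theta))$.
\end{proposition}

\begin{proposition}\label{pr-kh}
If $F$ is a distribution on $[0,\infty)$ and $\bar F$ is convex there, then $F$ is the law of $UV$, where $U$ is uniform on $[0,1]$ and $V\ge0$ is independent of $U$.
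\end{proposition}

\section{The Difficulties}\label{sec-4}

\subsection{A Pitfall}

A bounding function applies at a fixed time. It need not apply at a time selected by the flow itself. Consider a flow that sends one packet of length $L$ every $L/r$ time units, with uniform phase. Its bounding function is $\bar F(x)=(1-x/L)^+$. When it is alone at a node, every packet has delay $D=L/C$, although $\bar F(C\tau)\to0$ as $\tau\uparrow L/C$. Thus the inequality $P\{D>\tau\}\le\bar F(C\tau)$ in \cite[Theorem~2]{Jiang13} needs a bounding function that is valid at arrival instants. We do not use the delay bounds of \cite{Jiang13}, and we apply a bounding function only at times independent of the traffic that it describes.

\subsection{Difficulty in Improving the Convolution Rule}

Independence alone gives nothing beyond Proposition~\ref{pr-conv}. If every flow sends a single burst $\xi_i$ at time $0$, that bound holds with equality. An improvement must therefore use stationarity, with no information on how the traffic is correlated in time.

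\subsection{Difficulty in Passing to a Network}

Flows that have shared a link are dependent. One can treat their aggregate as a single flow, but its bounding function at rate $R_k$ is again a convolution over all its members. Packetizers cause a further problem, since their contents depend on the traffic and on the order of service. Charging $L_k$ for each of them gives a term proportional to the size of the whole tree.

\section{Backlog Bounds: The Sink Tree Case}\label{sec-5}

\subsection{The Main Result}

Consider the following sequence of independent trials. Each trial either stops the sequence, with probability $1-\rho$, or draws flow $i$, with probability $r_i/C$. Every draw of flow $i$ carries an independent \emph{mark} with distribution $F_i$.

Let $S$ be the set of flows drawn before the stop, and let $K$ be the set of non-root nodes traversed by at least one of them. For $i\in S$, let $M_i$ be the \emph{first} mark of flow $i$ if it is a v.b.c.\ flow, and its \emph{largest} mark if it is regulated. Define
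\begin{equation}\label{eq-Z}
Z=\sum_{i\in S}M_i+\sum_{k\in K}L_k.
\end{equation}

\begin{theorem}\label{th-main}
In a sink tree of v.b.c.\ and regulated flows that satisfies (A1)--(A3), $W\lst Z$.
\end{theorem}

Each burst and each packetizer is charged at most once, and only if it is sampled. With $\delta=C-R$, flow $i$ is sampled with probability $r_i/(r_i+\delta)$, and node $k$ with probability $R_k/(R_k+\delta)$. For v.b.c.\ flows at a single node, the bound is therefore never worse than Proposition~\ref{pr-conv}, and it tends to that proposition as $\delta\downarrow0$.

Charging every draw in full gives a simpler bound.

\begin{corollary}\label{co-pk}
Let $\eta_1,\eta_2,\dots$ be i.i.d., each distributed as $\xi_i+\ell_i$ with probability $r_i/R$. Let $N$ be independent of them, with $P\{N=m\}=(1-\rho)\rho^m$ for $m\ge0$. Under the conditions of Theorem~\ref{th-main},
\begin{equation}\label{eq-pk}
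W\lst Z^*=\eta_1+\dots+\eta_N.
\end{equation}
In particular, $EW\le\sum_ir_i(E\xi_i+\ell_i)/(C-R)$. Moreover, $P\{W>x\}\le e^{-\theta x}$ whenever $\theta>0$ satisfies $\sum_ir_iEe^{\theta(\xi_i+\ell_i)}\le C$.
\end{corollary}

\begin{proof}
Summing the mark and the value $\ell_i$ over all draws gives a copy of $Z^*$ that is at least $Z$. The mean follows from $EN=\rho/(1-\rho)$. The tail bound is the maximal inequality for the non-negative supermartingale $\one\{N\ge m\}e^{\theta(\eta_1+\dots+\eta_m)}$.
\end{proof}

\subsection{Proof of the Main Result}

We express $CP\{W>x\}$ as a rate of bits and divide this rate among the feeds of the root, by shifting one feed in time against the others. Repeating the division up the tree leads to the sources. Each source then contributes one mark and leaves behind a simpler network. Four lemmas carry this out.

\subsubsection{Padding}
Call a network \emph{padded} if $A_i(t)=r_it+B_i(t)$ for every $i$, where $B_i\ge0$ is a time-invariant function of flow $i$ that obeys the bound in Definition~\ref{def-vbc} or~\ref{def-reg}. Only these properties of $B_i$ will be used in a padded network. There, each of $X_k,Y_k,O_k$ equals $R_kt$ plus a stationary process that is bounded below by $-\sum_{j\ne o}L_j$.

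\begin{lemma}\label{lm-pad}
It suffices to prove Theorem~\ref{th-main} for padded networks.
\end{lemma}

\begin{proof}
With $B_i$ as in (\ref{eq-B}), put $\hat A_i(t)=r_it+B_i(t)$. Then $\hat A_i(t)-A_i(t)=\sup_{s\le t}\{r_is-A_i(s)\}$ is non-decreasing. Feed the tree with the $\hat A_i$, keep the original flows as labels, and forward $\hat O_k=\hat Y_k-\pi_k$ with the \emph{original} processes $\pi_k$.

Suppose that $\hat X_k-X_k$ is non-decreasing. Then $\hat W_k\ge W_k$ by (\ref{eq-W}). By (\ref{eq-Y}), the increment $Y_k(s,t)$ is the smaller of $C_k(t-s)$ and
\[
\inf_{s\le v\le t}\{W_k(s)+X_k(s,v)+C_k(t-v)\}.
\]
Hence $\hat Y_k-Y_k=\hat O_k-O_k$ is non-decreasing, and so is $\hat O_k$. By induction from the leaves, the new network satisfies (A1)--(A3) and has $\hat W\ge W$. The law of $Z$ is unchanged.
\end{proof}

\subsubsection{A monotone rate}
Call a family of processes \emph{comoving} if they are non-decreasing and become jointly stationary when a common linear function $rt$ is subtracted. For comoving $X,Y$, where $Y$ is $C$-Lipschitz, define
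\begin{align}
\Lambda(X,Y)&=E\int_0^1\one\{X(t)>Y(t)\}\,dY(t)\nonumber\\
&=E\big[\one\{X(0)>Y(0)\}\,Y'(0)\big].\label{eq-Lam}
\end{align}
The derivative exists almost surely, by stationarity and Fubini's theorem.

\begin{lemma}\label{lm-mono}
Let $X,Y,\tilde X,\tilde Y$ be comoving, with $Y$ and $\tilde Y$ both $C$-Lipschitz. If $X\le\tilde X$ and $\tilde Y\le Y$, then $\Lambda(X,Y)\le\Lambda(\tilde X,\tilde Y)$.
\end{lemma}

\begin{proof}
Fix $T>0$. Let $\tau(y)$ and $\tilde\tau(y)$ be the first times in $[0,T]$ at which $Y$ and $\tilde Y$ reach the level $y$. Since $Y$ is continuous, $\int_0^T\one\{X>Y\}\,dY$ is the Lebesgue measure of
\[
\{y\in(Y(0),Y(T)]:X(\tau(y))>y\},
\]
and the same holds for the second pair. Suppose that $y$ belongs to the first set and $y\le\tilde Y(T)$. Then $y>\tilde Y(0)$ and $\tilde\tau(y)\ge\tau(y)$, so $\tilde X(\tilde\tau(y))>y$. Thus $y$ belongs to the second set. Taking expectations gives
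\[
\Lambda(X,Y)\le\Lambda(\tilde X,\tilde Y)+E\min\Big\{\frac{Y(T)-\tilde Y(T)}{T},\,C\Big\}.
\]
The law of $Y(T)-\tilde Y(T)$ does not depend on $T$, so the last term vanishes as $T\to\infty$.
\end{proof}

\subsubsection{Dividing the rate among the flows}
Fix a padded network $\cN$. For a node $k$, obtain $\cN^k$ by setting $\pi_j=0$ and $L_j=0$ at all non-root nodes $j$ on the path from $k$ to the root, including $k$. The flows and forwarded streams that join this path are the same as in $\cN$. They are independent, because they are generated by disjoint sets of flows.

Write the feeds of $k$ as $A_e$, with rates $r_e$. Given a vector $\mathbf t=(t_e)$, replace each $A_e$ by $A_e(t_e+\cdot)$ in $\cN^k$, and leave the other joining streams alone. Let $\cX(\mathbf t)$ and $\cY(\mathbf t)$ be the resulting values of $X_o(0)$ and $Y_o(0)$. These random fields have three properties.

(a) Both are non-decreasing in every coordinate, since (\ref{eq-Y}) is monotone in the input. Advancing \emph{all} joining streams by $h\ge0$ advances the output of the root by $h$, and so raises $Y_o(0)$ by at most $Ch$. By monotonicity, $\cY$ is $C$-Lipschitz in the maximum norm.

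(b) After $\sum_er_et_e$ is subtracted, the two fields are jointly stationary under all shifts of $\mathbf t$. This uses both parts of (A1).

(c) Iterating (\ref{eq-Y}) along the path shows that their restrictions to the axis of feed $e$ have the form
\begin{equation}\label{eq-ker}
\begin{aligned}
\cX_e(t)&=\inf_{u\ge0}\{A_e(t-u)+\phi(u)\},\\
\cY_e(t)&=\inf_{u\ge0}\{A_e(t-u)+\psi(u)\}.
\end{aligned}
\end{equation}
The functions $\phi,\psi$ may take the value $+\infty$. They are determined by the other joining streams, so they are independent of the flows that generate $A_e$.

Let $\cX^k(t)$ and $\cY^k(t)$ be the restrictions of the fields to the diagonal $\mathbf t=(t,\dots,t)$. For real $x$, put
\[
\Lambda_e(x)=\Lambda(\cX_e-x,\cY_e),\quad
\Lambda^k(x)=\Lambda(\cX^k-x,\cY^k).
\]
Every feed belongs to exactly one node, so $\Lambda_e$ is defined for every flow and every forwarded stream.

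\begin{lemma}\label{lm-split}
In a padded network, for $x\ge0$,
\begin{equation}\label{eq-split}
C\,P\{W>x\}\le\sum_{i=1}^n\Lambda_i(x-\ell_i).
\end{equation}
\end{lemma}

\begin{proof}
At the root, $\cX^o=X_o$ and $\cY^o=Y_o$. The right derivative of $Y_o$ is $C$ whenever the backlog is positive. Hence
\begin{equation}\label{eq-s1}
C\,P\{W>x\}=\Lambda^o(x),\qquad x\ge0.
\end{equation}

For any node $k$, the field $\cY$ is differentiable almost everywhere, by (a) and Rademacher's theorem. By (b) and Fubini's theorem, it is almost surely differentiable at the origin. There its derivative along the diagonal is the sum of its partial derivatives. By (\ref{eq-Lam}), for all real $x$,
\begin{equation}\label{eq-s2}
\Lambda^k(x)=\sum_{e\text{ a feed of }k}\Lambda_e(x).
\end{equation}

Now let $k\ne o$, and let $e$ be the feed $O_k$ of the parent of $k$. Shifting all feeds of $k$ together shifts $Y_k$. Thus $\cX^k,\cY^k$ are given by (\ref{eq-ker}), with the same $\phi,\psi$ and with $Y_k$ in place of $A_e=O_k$. From $Y_k-L_k\le O_k\le Y_k$ we get $\cX_e\le\cX^k$ and $\cY_e\ge\cY^k-L_k$. These four processes are comoving, so Lemma~\ref{lm-mono} gives
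\begin{equation}\label{eq-s3}
\Lambda_e(x)\le\Lambda^k(x-L_k).
\end{equation}

Start from (\ref{eq-s1}), and apply (\ref{eq-s2}) and (\ref{eq-s3}) alternately until only flows remain.
\end{proof}

\subsubsection{The contribution of one flow}
Suppose that flow $i$ enters at node $k$, and let $y$ be a value of its mark. Define a network $\cN^{i,y}$ by modifying $\cN^k$ as follows.

If flow $i$ is a v.b.c.\ flow, replace it by the constant-rate fluid $r_it$. If it is regulated and $0<y<\sigma_i$, put $\lambda=1-y/\sigma_i$ and replace it by two flows: the regulated flow $\lambda A_i$, with parameters $(\lambda\sigma_i,\lambda r_i)$, and the constant-rate fluid $(1-\lambda)r_it$. A constant-rate fluid counts as a v.b.c.\ flow whose marks are zero.

No packetizer that remains depends on flow $i$. Hence $\cN^{i,y}$ is again a padded network satisfying (A1)--(A3), with the same $R$ and $C$. Let $W^{i,y}$ be its root backlog at time $0$.

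\begin{lemma}\label{lm-source}
For every flow $i$ and every real $x$,
\begin{equation}\label{eq-source}
\Lambda_i(x)\le r_i\int P\{W^{i,y}+y>x\}\,dF_i(y).
\end{equation}
\end{lemma}

\begin{proof}
The regulated case is proved in the Appendix. Let $i$ be a v.b.c.\ flow. With $\phi,\psi$ from (\ref{eq-ker}), put
\[
\phi_0=\inf_{u\ge0}\{\phi(u)-r_iu\},\quad
\psi_0=\inf_{u\ge0}\{\psi(u)-r_iu\}.
\]
These are the values of $X_o(0)$ and $Y_o(0)$ in $\cN^{i,y}$. They are therefore finite, and $W^{i,y}=\phi_0-\psi_0$ for every $y$. Since $B_i\ge0$, we have $\cY_i(t)\ge r_it+\psi_0$. Lemma~\ref{lm-mono}, with $\tilde Y(t)=r_it+\psi_0$, gives
\[
\Lambda_i(x)\le r_iP\{\cX_i(0)-\psi_0>x\}.
\]
Condition on the other flows, which fixes $\phi$ and $\psi$. For $\epsilon>0$ choose $u$ with $\phi(u)-r_iu\le\phi_0+\epsilon$. Then $\cX_i(0)\le\phi_0+\epsilon+B_i(-u)$. The time $-u$ does not depend on flow $i$, so conditionally $B_i(-u)\lst\xi_i$. Letting $\epsilon\downarrow0$ shows that, conditionally, $\cX_i(0)\lst\phi_0+\xi_i$. This proves (\ref{eq-source}).
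\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}]
For a padded network and $x\ge0$, Lemmas~\ref{lm-split} and \ref{lm-source} give
\begin{equation}\label{eq-recW}
P\{W>x\}\le\sum_i\frac{r_i}{C}\int P\{W^{i,y}>x-y-\ell_i\}\,dF_i(y).
\end{equation}
Let $Z^{i,y}$ be the variable (\ref{eq-Z}) for $\cN^{i,y}$. Suppose that the first trial for $Z$ draws flow $i$ with mark $y$. This contributes $y+\ell_i$, and the nodes on the path of $i$ are never charged again. If $i$ is a v.b.c.\ flow, its later draws add nothing. If it is regulated, a later mark exceeds $y$ with probability $\lambda=1-y/\sigma_i$, the excess is then uniform on $[0,\lambda\sigma_i]$, and only the largest excess counts. In both cases the remainder of $Z$ is distributed as $Z^{i,y}$. Thus, for $x\ge0$,
\begin{equation}\label{eq-recZ}
P\{Z>x\}=\sum_i\frac{r_i}{C}\int P\{Z^{i,y}>x-y-\ell_i\}\,dF_i(y).
\end{equation}

Let $\Delta$ be the supremum of $P\{W>x\}-P\{Z>x\}$ over all real $x$ and all padded networks with the given $R$ and $C$. The difference is zero for $x<0$, so $0\le\Delta\le1$. Subtracting (\ref{eq-recZ}) from (\ref{eq-recW}) gives $\Delta\le\rho\Delta$. Hence $\Delta=0$, and Lemma~\ref{lm-pad} completes the proof.
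\end{proof}

\subsection{Tightness}

\begin{theorem}\label{th-tight}
(i) Fix finitely many classes $j$, with rates $R^{(j)}$ whose sum is less than $C$ and with convex bounding functions $\bar F^{(j)}$. For each $m$ there are independent stationary v.b.c.\ flows, $m$ in each class $j$ with rate $R^{(j)}/m$ and bounding function $\bar F^{(j)}$, whose backlog at a single node satisfies
\[
\lim_{m\to\infty}P\{W>x\}=P\{Z^*>x\}\quad\text{for all }x.
\]
(ii) For every $h\ge1$, $L>0$ and $\epsilon>0$, there is a network with $h$ non-root FIFO store-and-forward nodes, each with $L_k=L$, in which $\sum_{i\in S}M_i\le L$ and $P\{W>(1-\epsilon)hL\}>1-\epsilon$.
\end{theorem}

In part (i) the law of $Z^*$ does not depend on $m$. Thus (\ref{eq-pk}) is the best bound for cut-through trees that uses only $C$, the class rates and the convex bounding functions. Part (ii), with $h$ large, shows that $L_k$ in (\ref{eq-Z}) cannot be replaced by $cL_k$ for any constant $c<1$.

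\begin{proof}
(i) Write $F^{(j)}$ as the law of $UV_j$, using Proposition~\ref{pr-kh}. A flow of class $j$, with rate $r=R^{(j)}/m$, draws its own copy $V$ of $V_j$. If $V>0$, it sends a packet of length $V$ every $V/r$ time units, with uniform phase. If $V=0$, it sends fluid at rate $r$. Its virtual backlog has exactly the law $F^{(j)}$.

Let $g\ge0$ be a step function with bounded support. Given $V$, the mean of $1-e^{-\int g\,dA}$ is at most $r\int g$. If $V>0$ and $m$ is large, this mean equals $r\int(1-e^{-Vg(s)})V^{-1}ds$. If $V=0$, it is asymptotic to $r\int g$. Since $(1-e^{-\theta V})/V=\theta E[e^{-\theta UV}\mid V]$, dominated convergence and independence give
\begin{gather*}
Ee^{-\int g\,dX_o}\to e^{-\int\varphi(g(s))\,ds},\\
\varphi(\theta)=\theta\sum_jR^{(j)}Ee^{-\theta UV_j}.
\end{gather*}
So the finite-dimensional laws of $X_o(-u,0)$, $u\ge0$, converge to those of a L\'evy process $J$ with exponent $\varphi$. Restricting the supremum in (\ref{eq-W}) to increasing finite sets with dense union yields
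\[
\liminf_mP\{W>x\}\ge P\Big\{\sup_{u\ge0}(J(u)-Cu)>x\Big\}.
\]
By Proposition~\ref{pr-pk}, this supremum has Laplace transform $(1-\rho)/(1-\rho Ee^{-\theta\eta_1})$, which is that of $Z^*$. Corollary~\ref{co-pk} gives the opposite inequality.

(ii) Place $h$ nodes of capacity $1$ in a line before the root. Two flows enter the first node. One is fluid of constant rate $r<1$. The other sends a packet of length $L$ every $T$ time units, with uniform phase. Take $T$ large and $C=r+L/T+1/T^2$.

A packet that enters the empty line at time $0$ reaches the root at time $hL$, and all later fluid stays behind it. The line then drains at net rate $1-r$ and is empty again at time $t_0=hL/(1-r)<T$. For $t_0\le t<T$, the root receives $L+rt$ bits during $[hL,t]$. Its backlog is therefore at least
\[
L+rt-C(t-hL)\ge rhL-1/T.
\]
This holds for a fraction $1-t_0/T$ of the time. Choose $r$ close to $1$, and then $T$ large.
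\end{proof}

\subsection{An Improved Result for Equal Packet Lengths}

The last example mixes long packets with fluid. The next theorem gives a setting in which packetization costs nothing.

\begin{theorem}\label{th-nj}
Assume (A1) and (A2). Suppose that all traffic consists of packets of length $L$, and that all non-root nodes are non-preemptive and store-and-forward. Suppose that $A_i(t,t+T_i)\le\sigma_i$ for all $t$, where $\sigma_i$ is a multiple of $L$ and $r_i=\sigma_i/T_i$. Then (\ref{eq-pk}) holds with $\xi_i$ uniform on $[0,\sigma_i]$ and with every $\ell_i$ replaced by $0$.

In particular, if the packets of each flow $i$ are at least $L/r_i$ apart, then $W$ is stochastically at most the stationary backlog of an $M/D/1$ queue with packet length $L$ and load $\rho$.
\end{theorem}

\begin{proof}
The flows are regulated with parameters $(\sigma_i,r_i)$, so the network is well defined. We do not pad it. Normalize $A_i(0)=0$, so that all feeds take values in $L\mathbb{Z}$. Then $O_k=L\lfloor Y_k/L\rfloor$. Consequently $X_o$ and $Y_o$ are monotone functions of $A_1,\dots,A_n$, and adding a multiple of $L$ to one $A_i$ adds the same amount to both.

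For $\mathbf t\in\mathbb{R}^n$, let $\cX(\mathbf t)$ and $\cY(\mathbf t)$ be the values of $X_o(0)$ and $Y_o(0)$ when the sources are $A_i(t_i+\cdot)$ and all packetizers are in place. As in property (a), both are monotone and $\cY$ is Lipschitz. Since $A_i(t_i)\in L\mathbb{Z}$, assumption (A1) makes $\cX-\cY$ and the increments of $\cY$ jointly stationary in $\mathbf t$. The arguments for (\ref{eq-s1}) and (\ref{eq-s2}) therefore give, for $x\ge0$,
\[
C\,P\{W>x\}=\sum_i\frac1{T_i}E\int_0^{T_i}\one\{\cX_i-\cY_i>x\}\,d\cY_i,
\]
where $\cX_i,\cY_i$ are the restrictions to the $i$th axis.

From $A_i(T_i+\cdot)\le A_i+\sigma_i$ we obtain $\cY_i(T_i)-\cY_i(0)\le\sigma_i$. In the $i$th integral, bound $\cX_i(t)$ by $\cX_i(T_i)$ and substitute $y=\cY_i(T_i)-\cY_i(t)$. The integral is then at most
\[
\int_0^{\sigma_i}\one\{\cX_i(T_i)-\cY_i(T_i)+y>x\}\,dy.
\]
The difference $\cX_i(T_i)-\cY_i(T_i)$ is distributed as $W$. Hence $P\{W>x\}\le\rho P\{W+\eta_1>x\}$ for $x\ge0$, with $\eta_1$ independent of $W$. The variable $Z^*$ satisfies the same relation with equality. The supremum $\Delta$ of the difference of their tails thus obeys $0\le\Delta\le\rho\Delta$, so it is zero.

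For $\sigma_i=L$, Proposition~\ref{pr-pk} identifies $Z^*$ as the $M/D/1$ backlog.
\end{proof}

\section{Stochastic Service Curve and Delay Bounds: The End-to-End Case}\label{sec-6}

Let a traversing flow $f$ visit the nodes $1,\dots,H$, where $H$ is the root. We assume that its bits are served in order, and that a packet has been forwarded once its last bit is transmitted. Let $A_f^*$ count the bits of $f$ transmitted by the root, and put $L_0=0$.

The cross traffic $G_h$ is the sum of the feeds of node $h$ other than the one that carries $f$. Let $\gamma_h$ be its total rate parameter. Choose $c_0\ge r_f$ and $c_1,\dots,c_H\ge0$, with $c_h>\gamma_h$ whenever $\gamma_h>0$, such that
\[
\bar C_h=c_0+c_1+\dots+c_h\le C_h,\qquad 1\le h\le H.
\]
This is possible by (A2). Define
\[
V_h(t)=\sup_{s\le t}\{G_h(s,t)-c_h(t-s)\}.
\]
If $\gamma_h=0$, then $V_h=0$ and we put $Z_h=0$. Otherwise $V_h$ is the root backlog of the sink tree obtained by attaching the feeds in $G_h$ to a node of capacity $c_h$. Section~\ref{sec-5} then supplies a variable $Z_h$ with $V_h(0)\lst Z_h$. We take the $Z_h$ independent of each other and of the flows.

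Consider a packet of $f$ that is selected by looking at flow $f$ alone. Let $a$ be its arrival time, let $D$ be its end-to-end delay, and let
\[
b=\sup_{s\le a}\{A_f(s,a)-c_0(a-s)\}.
\]
If $f$ is regulated, then $b\le\sigma_f$.

\begin{theorem}\label{th-e2e}
Under (A1)--(A3) and the assumptions of this section, put $\Sigma=\sum_{h=1}^H(Z_h+L_{h-1})$.

(i) The path provides to $f$ the stochastic service curve $\beta(t)=c_0t$ with bounding function $P\{\Sigma>x\}$.

(ii) For any scheduling between flows, conditionally on flow $f$, we have $D\lst(b+\Sigma)/c_0$.

(iii) If the nodes on the path are FIFO, then conditionally on flow $f$,
\begin{equation}\label{eq-fifo}
D\lst\frac{b}{\bar C_1}+\sum_{h=1}^H\frac{Z_h+L_{h-1}}{\bar C_h}.
\end{equation}
\end{theorem}

\begin{proof}
(i) By (\ref{eq-Y}), a function that lies below $X_h$ and grows at rate at most $C_h$ also lies below $Y_h$. The functions $A_f\otimes\beta$ and $G_h-V_h$ lie below $A_f$ and $G_h$, and grow at rates at most $c_0$ and $c_h$. By induction,
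\[
Y_H\ge A_f\otimes\beta+\sum_h(G_h-V_h-L_{h-1}).
\]
Also $Y_H\le A_f^*+\sum_hG_h$. The $V_h(t)$ are independent, which proves (i).

For the other parts, let $t_1=a$, and let $t_{h+1}$ be the time at which node $h$ finishes transmitting the packet. Node $h$ is busy on $[t_h,t_{h+1})$. So, for times up to $t_{h+1}$, the infimum in (\ref{eq-Y}) can be restricted to $s\le t_h$. Consequently, if $X_h$ lies above a line of slope $\bar C_h$ on $(-\infty,t_h]$, then $Y_h$ lies above that line on $(-\infty,t_{h+1}]$.

Take any times $u_g\ge t_g$, $g\le h$. We have $A_f(s)\ge A_f(a)-b-c_0(a-s)$ for $s\le a$, and $G_g(s)\ge G_g(u_g)-V_g(u_g)-c_g(u_g-s)$ for $s\le u_g$. Induction along the path gives, for $s\le t_{h+1}$,
\begin{multline}\label{eq-path}
A_f(a)+\sum_{g\le h}G_g(u_g)-Y_h(s)\le b+c_0(a-s)\\
+\sum_{g\le h}\big[V_g(u_g)+L_{g-1}+c_g(u_g-s)\big].
\end{multline}

(ii) If $D>\tau\ge0$, then $t_h\le a+\tau<t_{h+1}$ for some $h$. Put $s=u_g=a+\tau$. The left side of (\ref{eq-path}) is positive, because node $h$ has not finished the packet. Hence
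\[
c_0\tau<b+\sum_{g\le H}[V_g(a+\tau)+L_{g-1}].
\]
Given flow $f$, the time $a+\tau$ is fixed, and (ii) follows.

(iii) Put $u_g=t_g$ and $s=t_{h+1}$. Under FIFO, $Y_g(t_{g+1})\le X_g(t_g)$ for every $g$, so the left side of (\ref{eq-path}) is non-negative. With $d_g=t_g-a$, we get
\[
\bar C_hd_{h+1}\le Q_h:=b+\sum_{g\le h}[V_g(t_g)+L_{g-1}+c_gd_g].
\]
For $h\ge2$, inserting $d_h\le Q_{h-1}/\bar C_{h-1}$ gives
\[
\frac{Q_h}{\bar C_h}\le\frac{Q_{h-1}}{\bar C_{h-1}}+\frac{V_h(t_h)+L_{h-1}}{\bar C_h}.
\]
Since $d_1=0$, the delay $D=d_{H+1}$ is at most the right side of (\ref{eq-fifo}) with $V_h(t_h)$ in place of $Z_h$.

The time $t_h$ and the values $V_g(t_g)$, $g<h$, are determined by $f$ and the flows that generate $G_1,\dots,G_{h-1}$. The stationary process $V_h$ is independent of these flows. Therefore, given $f$, the $V_h(t_h)$ are independent and distributed as the $V_h(0)$.
\end{proof}

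For $H=1$, part (ii) has the convolution form of \cite[Theorem~5]{Jiang13}. Combining part (iii) with Theorem~\ref{th-nj} gives an explicit end-to-end comparison with Poisson traffic.

\begin{corollary}\label{co-md1}
In the setting of Theorem~\ref{th-nj}, let the packets of each flow $i$ be at least $L/r_i$ apart, and let the nodes be FIFO. Put $\rho_h^*=\max_{g\ge h}R_g/C_g$. Then $D$ is stochastically at most a sum of $H$ independent $M/D/1$ sojourn times, the $h$th with packet length $L$, load $\rho_h^*$ and capacity $R_h/\rho_h^*$. If the loads do not increase along the path, these are the actual loads and capacities of the nodes.
\end{corollary}

\begin{proof}
Take $c_0=r_f/\rho_1^*$ and $\bar C_h=R_h/\rho_h^*$. Since $\rho_h^*$ is non-increasing, $c_h\ge\gamma_h/\rho_h^*$. The geometric sum $Z^*$ is stochastically increasing in the load. By Theorem~\ref{th-nj}, we may therefore take for $Z_h$ the $M/D/1$ backlog at load $\rho_h^*$. Finally $b=L$, so (\ref{eq-fifo}) reads $D\lst\sum_h(Z_h+L)/\bar C_h$.
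\end{proof}

\section{Examples}\label{sec-7}

\subsection{Exponential Bounding Functions}

Let $\bar F_i(x)=e^{-\mu x}$ for all flows. In a cut-through tree, Corollary~\ref{co-pk} gives
\[
P\{W>x\}\le\rho e^{-\mu(1-\rho)x}.
\]
This is the exact $M/M/1$ backlog tail, obtained here without independent increments. By Theorem~\ref{th-tight}, neither the exponent nor the prefactor can be improved uniformly in the number of flows.

Take $\mu=1$, $\rho=0.8$ and a violation probability of $10^{-6}$. Then $x=68$ suffices for any number of flows. With $1000$ flows, Proposition~\ref{pr-conv} requires $x>1000$.

Suppose now that each flow first crosses at most two store-and-forward nodes with $L_k=1$. The value $\theta=0.07$ satisfies $0.8e^{2\theta}/(1-\theta)\le1$. Hence $x=198$ suffices, for any number of flows and upstream nodes.

\subsection{A Single Flow}

For one v.b.c.\ flow at one node, Theorem~\ref{th-main} gives $P\{W>x\}\le\rho\bar F(x)$. For convex $\bar F$, the flow constructed in the proof of Theorem~\ref{th-tight}(i) attains this bound.

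For one regulated flow and $0\le x\le\sigma$, the theorem gives
\[
P\{W>x\}\le\frac{r(\sigma-x)}{C\sigma-rx}.
\]
This recovers the extremal value of Kesidis and Konstantopoulos \cite{Kesidis00} for unlimited peak rate.

\section{Discussion and Related Work}\label{sec-8}

Within SNC, multiplexing gains beyond the convolution rule have usually been obtained from richer traffic models. Moment generating functions lead to end-to-end bounds for tandems and trees \cite{Fidler06}\cite{Bouillard21}, and martingales give sharp bounds for Markov sources \cite{Ciucu13}. Theorem~\ref{th-main} uses one tail bound per flow and needs no moments. When a detailed source model is available, those methods can give smaller bounds. Packets of unbounded random length in store-and-forward tandems are analyzed in \cite{Burchard11}\cite{Liebeherr12}. Assumption (A3) excludes that case.

The closest earlier comparisons with Poisson traffic concern regulated flows at a single node. Exponential bounds for that model are given in \cite{Chang01}\cite{Vojnovic03}. Guillemin et al.\ \cite{Guillemin02} give a bound on the mean delay that becomes exact for many sources. The backlog is compared with that of an $M/G/1$ queue in \cite{Guillemin03}\cite{Ying08}, where regulated flows are found to be asymptotically better than Poisson. For periodic flows, \cite{Tabatabaee23} bounds a different quantity, the largest burst of the aggregate over all time. The subject here is flows with stochastic arrival curves, and nodes that lie behind other queues and packetizers.

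The negligible jitter conjecture \cite{Brichet97}\cite{Bonald01} asserts, roughly, that flows which enter a FIFO network evenly spaced remain no worse than Poisson traffic inside it. Massouli\'e \cite{Massoulie98} proved a large deviations version for feed-forward networks with deterministic service. Trees with deterministic service can be reduced to simpler systems when upstream links are at least as fast as downstream links \cite{Neely05}. Theorem~\ref{th-nj} compares entire backlog distributions and allows any link speeds, but it is confined to sink trees.

The level-crossing identity (\ref{eq-s1}) is standard for queues with stationary input \cite{Benes63}\cite{Baccelli03}. Inequality (\ref{eq-path}) follows the busy-period arguments of deterministic network calculus \cite{LeBoudec01}\cite{Schmitt08}. To our knowledge, the division of the crossing rate by separate time shifts, and its passage through packetizers in Lemma~\ref{lm-split}, are new.

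The restriction to merging flows cannot simply be dropped from Theorem~\ref{th-main}. Let a constant-rate fluid share a cut-through FIFO node with a bursty flow that then leaves the network. After each burst, the fluid exits at the full link rate for a while. It builds a queue at a slower next node, although (\ref{eq-Z}) would give $Z=0$ there.

\section{Conclusion}\label{sec-9}

For independent stationary flows in a sink tree, stochastic arrival curves suffice for a Pollaczek--Khinchine bound at every node. A flow contributes its burst only when it is sampled, and a packetizer of bounded size contributes only when a sampled flow crosses it. For evenly spaced flows with a common packet length, the packetizers contribute nothing, and the $M/D/1$ queue is an upper bound throughout the tree. Networks in which flows split, and unbounded packet lengths on store-and-forward links, are not covered by these results.

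\section*{Appendix: Proof of Lemma~\ref{lm-source} for Regulated Flows}

Drop the index $i$ from $A_i,B_i,r_i,\sigma_i$. For $\lambda\in[0,1]$, let
\[
A^{(\lambda)}(t)=rt+\lambda B(t)=\lambda A(t)+(1-\lambda)rt.
\]
With $\phi,\psi$ from (\ref{eq-ker}), define
\begin{align*}
p(\lambda,t)&=\inf_{u\ge0}\{A^{(\lambda)}(t-u)+\phi(u)\}+(1-\lambda)\sigma-x,\\
q(\lambda,t)&=\inf_{u\ge0}\{A^{(\lambda)}(t-u)+\psi(u)\}.
\end{align*}
Then $p(1,\cdot)=\cX_i-x$ and $q(1,\cdot)=\cY_i$. For $0<\lambda<1$ and $y=(1-\lambda)\sigma$,
\begin{equation}\label{eq-app0}
p(\lambda,0)-q(\lambda,0)=W^{i,y}+y-x.
\end{equation}
Because $0\le B\le\sigma$, both functions are continuous in $\lambda$, with $p$ non-increasing and $q$ non-decreasing. Because $A$ is non-decreasing, both increase by at least $(1-\lambda)rh$ when $t$ increases by $h\ge0$.

The set $\{\lambda:p(\lambda,t)>q(\lambda,t)\}$ is thus an initial segment of $[0,1]$, possibly empty. Let $\kappa(t)$ be its length. By (\ref{eq-app0}), the right side of (\ref{eq-source}) equals $rE\kappa(0)$. Put
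\[
\Phi(t)=\max_{0\le\lambda\le1}\min\{p(\lambda,t),q(\lambda,t)\}.
\]
The maximum is attained at $\lambda=\kappa(t)$. Using this same value of $\lambda$ at time $t+h$ gives
\[
\Phi(t+h)\ge\Phi(t)+(1-\kappa(t))rh.
\]
In particular, $\Phi$ is non-decreasing.

Suppose that $\cX_i(t)-x>\cY_i(t)$. Since $\cX_i$ is non-decreasing and $\cY_i$ is continuous, this inequality persists on some interval $[t,t+h]$ with $h>0$. On that interval $\kappa=1$ and $\Phi=\cY_i$. Combining the two observations, for almost every $t$,
\begin{equation}\label{eq-app1}
\Phi'(t)\ge\one\{\cX_i(t)-x>\cY_i(t)\}\,\cY_i'(t)+(1-\kappa(t))r.
\end{equation}

The process $\Phi(t)-rt$ is stationary. Clip it to $[-m,m]$. The increment of the clipped process over $[0,1]$ has mean zero and is at least $-r$. Letting $m\to\infty$, Fatou's lemma gives $E[\Phi(1)-\Phi(0)]\le r$.

Since $\Phi$ is non-decreasing, $\int_0^1\Phi'\le\Phi(1)-\Phi(0)$. Integrating (\ref{eq-app1}) over $[0,1]$ and taking expectations therefore yields
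\[
r\ge\Lambda_i(x)+r-rE\kappa(0).
\]
Hence $\Lambda_i(x)\le rE\kappa(0)$, which is (\ref{eq-source}). \hfill$\square$

\end{document}
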